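\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Do Independent Items Have Zero Polychoric Correlation?\\
Minimum Divergence Estimation with Fixed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With free thresholds, the polychoric model fits two independent items exactly. With known thresholds and estimated latent means and variances, the margins may be misspecified. We ask whether the fitted correlation is then still zero. On every grid with at least four categories, maximum likelihood and minimum Hellinger distance each assign a correlation arbitrarily close to $1$, or to $-1$, to some exactly independent population. If the thresholds are unequally spaced, the same holds for the negative exponential disparity and the E-estimator, and a nonzero correlation can have its sign reversed. Near the model the behavior is different: power divergences return exactly zero, and the negative exponential disparity has an explicit fourth-order error. Among smooth disparities that grow no faster than the likelihood disparity, exactly one preserves independence on all grids, namely the reverse Kullback--Leibler divergence. It also recovers the sign of every Gaussian copula, whatever the margins, with or without Ridge or Lasso penalties on the nuisance parameters. The results carry over to survey-weighted estimates.
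\end{abstract}

\noindent\textit{Keywords}: polychoric correlation, independence, marginal misspecification, Hellinger distance, negative exponential disparity, survey weights.

\section{Introduction}

The polychoric correlation describes two ordinal items through a bivariate Gaussian vector whose coordinates have been cut into categories. In the formulation of \citet{Olsson} the cut points are free parameters. Any pair of margins can then be reproduced, so every Fisher-consistent method gives independent items correlation zero.

\citet{WKV} study a second formulation, intended for variables such as bracketed income. The cut points are known, and the latent means and variances are estimated together with the correlation $\rho$. They fit this model to survey-weighted tables by minimum Hellinger distance (MHDE) and minimum negative exponential disparity (MNEDE). They compare these with maximum likelihood (ML) and with the E-estimator of \citet{WMA}. The two formulations have the same target when the latent margins are Gaussian. With four or more categories, however, the second formulation restricts the margins, and a skewed variable will usually violate the restriction. This raises a basic question: \emph{can misfit in the margins alone create a correlation between independent items, and which divergences prevent it?}

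Earlier work on misspecified polychoric models keeps the thresholds free. It treats non-Gaussian latent dependence \citep{FG} or contamination \citep{WMA}, and the question does not arise there. The general theory of disparities \citep{Lindsay,Welz} describes convergence to a population minimizer, but not which features of the population that minimizer retains. The closest results in spirit are the axiomatic derivations of minimum relative entropy by \citet{SJ} and \citet{Csiszar}, together with the observation of \citet{Uffink} and \citet{JK} that a weaker independence axiom admits a power family. Those results concern linear or convex constraints on a probability vector. The polychoric model is a curved five-parameter family, and they do not apply to it. For ungrouped elliptical targets, \citet{MS} give conditions under which reverse Kullback--Leibler projection recovers the correlation matrix. We have found no earlier treatment of the question above, even for ML.

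We make three contributions. First, we show that the failure can be as large as possible (Theorem~\ref{thm:extreme}). Independent items can receive a correlation arbitrarily near $\pm1$, and on unequally spaced grids a single table does this to all four estimators. Second, we describe what happens near the model (Theorem~\ref{thm:local}). There ML and MHDE are exact and MNEDE is not. Third, we show that the reverse Kullback--Leibler divergence preserves both independence and the sign of the association (Theorem~\ref{thm:rkl}). No other smooth disparity of at most likelihood growth preserves independence (Theorem~\ref{thm:unique}). That reverse Kullback--Leibler projection respects product structure is the familiar chain rule. The new parts are the counterexamples, the local expansion, the sign guarantee and the converse.

\section{Methodology}

We first set up the model and the estimators, and then state the results. The two longer proofs are in the appendices.

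\subsection{The polychoric model}

Item $\ell\in\{1,2\}$ has $K\ge3$ categories with known thresholds $b_{\ell,1}<\dots<b_{\ell,K-1}$. The parameter is $\psi=(\nu,\rho)$, where $\nu=(\theta_1,\theta_2,\sigma_1,\sigma_2)$ holds the latent means and standard deviations. It ranges over $\Psi=\mathbb R^2\times(0,\infty)^2\times(-1,1)$. The model table is $\pi=\pi(\psi)$, with margins $p$ and $q$. We call $(b_{\ell,k}-\theta_\ell)/\sigma_\ell$ the \emph{standardized thresholds}. They are an affine function of $b_{\ell,k}$, so any two of them determine the rest.

The population table is $g$, with margins $r$ and $c$. It is \emph{independent} if $g_{ij}=r_ic_j$, and \emph{positive} if all $g_{ij}>0$. It is a \emph{classical table with correlation $\rho_0$} if it arises by cutting a standard bivariate Gaussian with correlation $\rho_0$ at arbitrary thresholds. Independent tables are the classical tables with $\rho_0=0$. For $K=3$ every positive classical table is in the model, so the question has content only for $K\ge4$.

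For $K\ge4$ let $\Delta_{\ell,k}=b_{\ell,k+1}-b_{\ell,k}$, and measure the unevenness of the grid by
\[
\kappa=\max_{\ell\in\{1,2\}}\ \max_{1\le k\le K-3}
\frac{|\Delta_{\ell,k}-\Delta_{\ell,k+1}|}{\Delta_{\ell,k}+\Delta_{\ell,k+1}}\in[0,1).
\]
The simulation grid of \citet{WKV} has $\kappa\approx0.354$. Their body mass index cut points $18.5,25,30,35$ have $\kappa\approx0.130$.

\subsection{Minimum divergence estimation}

A \emph{disparity} is a criterion
\[
D(g,\pi)=\sum_{i,j}d(g_{ij},\pi_{ij}),\qquad d(u,v)=v\,C(u/v),
\]
whose generator $C$ satisfies the following standing assumption.

\begin{assumption}[Generator]\label{ass:C}
The function $C$ is convex and differentiable on $(0,\infty)$, and twice continuously differentiable near $1$, with $C(1)=C'(1)=0$ and $C''(1)=1$. Moreover $C(t)=O(t\log t)$ as $t\to\infty$.
\end{assumption}

The growth condition says that overfull cells are penalized no more heavily, up to a constant, than by ML. The limit $C(0)\in(0,\infty]$ is the cost per unit of fitted mass placed in an empty cell. We call $D$ \emph{smooth} if $C$ is infinitely differentiable on $(0,\infty)$. The residual adjustment function of \citet{Lindsay}, written in terms of the ratio $t$, is $A(t)=tC'(t)-C(t)$. It is nondecreasing, and $\partial_v d(u,v)=-A(u/v)$.

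The \emph{power disparities} \citep{CR} have $A(t)=(t^\gamma-1)/\gamma$, and Assumption~\ref{ass:C} means $\gamma\le1$. The value $\gamma=1$ gives ML and $\gamma=1/2$ gives MHDE. The limit $\gamma=0$ has $A(t)=\log t$ and gives the reverse Kullback--Leibler divergence \citep{Kullback},
\[
\KL(\pi\|g)=\sum_{i,j}\pi_{ij}\log(\pi_{ij}/g_{ij}).
\]
MNEDE has $C(t)=e^{1-t}+t-2$. The generator of the E-estimator agrees with that of ML up to a cutoff greater than $1$ and is linear afterwards. Here we apply it with fixed thresholds. ML, MHDE, MNEDE and the E-estimator all have $C(0)<\infty$.

A minimizer need not exist in the open set $\Psi$, so we compare infima. A table $g$ \emph{confines the fitted correlation to $J$} if
\begin{equation}\label{eq:confine}
\inf_{\psi:\,\rho\notin J}D(g,\pi(\psi))>\inf_{\psi\in\Psi}D(g,\pi(\psi)).
\end{equation}
Then every minimizer, and every sufficiently accurate approximate minimizer, has $\rho\in J$. A disparity \emph{preserves independence} if, on every grid and for every positive independent table, the infimum over $\rho=0$ equals the infimum over $\Psi$.

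\subsection{Spurious correlation}

\begin{theorem}[Nearly perfect spurious correlation]\label{thm:extreme}
Fix a grid with $K\ge4$, let $0<\eta<1$, and let $J$ be either $(1-\eta,1)$ or $(-1,-1+\eta)$.
\begin{enumerate}
\item[(a)] Suppose $|\rho_0|<\kappa$. For any finite collection of disparities with $C(0)<\infty$, there is a positive classical table with correlation $\rho_0$ that confines the fitted correlation to $J$ under each of them.
\item[(b)] Suppose $\kappa=0$. For each power disparity with $0<\gamma\le1$, there is a positive independent table that confines the fitted correlation to $J$.
\end{enumerate}
In both cases the gap in \eqref{eq:confine} is bounded away from zero on a neighborhood of the table.
\end{theorem}

The proof is in Appendix~\ref{app:extreme}. The idea is as follows. Each item has one dominant category, and its lowest category is almost empty. A Gaussian margin that fits the occupied categories must waste some mass on the lowest one. At $\rho=0$ the two items waste their mass in different cells, and the criterion pays for both. When $\rho$ is near $1$, the waste of the first item lies inside that of the second and is paid for only once. The construction makes this saving exceed the cost of the false correlation in all other cells.

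On the simulation grid of \citet{WKV}, for instance, a population with classical polychoric correlation $0.35$ can have fixed-threshold correlation below $-0.99$ under all four estimators.

\begin{remark}[Grouping is essential]
For ungrouped data with finite variances, Gaussian ML fits the first two moments and returns zero under independence. For $0<\gamma<1$, write the fitted density as $f(z_1)f(z_2\mid z_1)$. Both factors are Gaussian. Integrating first in $z_2$ therefore bounds $\iint(g_1g_2)^\gamma f^{1-\gamma}$ by the product of the two univariate suprema, so $\rho=0$ is again optimal. After grouping, the law of one latent variable given a \emph{category} of the other is not Gaussian, and this argument breaks down.
\end{remark}

\subsection{Behavior near the model}

We begin with a standard regularity statement.

\begin{lemma}\label{lem:regular}
Let $D$ be smooth and $\psi_0\in\Psi$. If $g\to\pi(\psi_0)$ and $D(g,\pi(\psi))\to0$, then $\psi\to\psi_0$. For $g$ near $\pi(\psi_0)$, the global minimizer exists and is the only stationary point in a fixed ball around $\psi_0$. It is a smooth function of $g$, whose derivative at $\pi(\psi_0)$ does not depend on $C$. If $\psi_0$ has $\rho=0$, the same statements hold in the submodel $\rho=0$.
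\end{lemma}

\begin{proof}
Two cumulative probabilities of each margin determine $\nu$ smoothly. A Gaussian quadrant probability has a positive derivative in $\rho$, equal to the standardized density at its vertex \citep{Plackett}. Hence $\psi\mapsto\pi(\psi)$ has a smooth left inverse near $\pi(\psi_0)$, and the Fisher information $I$ is nonsingular. By convexity of $C$, $D(g,\pi)\to0$ implies $g-\pi\to0$, which gives the first claim. So for $g$ near $\pi(\psi_0)$, only parameters near $\psi_0$ can do as well as $\psi_0$. The Hessian there is close to $I$, so the criterion is strictly convex on a ball and the implicit function theorem applies. The derivative is $dg\mapsto I^{-1}\sum_{i,j}\nabla\log\pi_{ij}\,dg_{ij}$.
\end{proof}

Now let $g$ be positive and independent, and let $\psi$ have $\rho=0$. Write $\E$ for expectation under $p\otimes q$, and put
\[
R_i=\log(r_i/p_i),\qquad S_j=\log(c_j/q_j),\qquad a(s)=A(e^s).
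\]
Thus $a(0)=0$ and $a'(0)=1$. Let $h_\ell$ be the conditional mean of the $\ell$th standardized latent variable given its category. Then $\E h_\ell=0$, the score for $\theta_\ell$ is $h_\ell/\sigma_\ell$, and the score for $\rho$ is $h_1h_2$. Consequently
\begin{equation}\label{eq:scores}
-\sigma_\ell\,\partial_{\theta_\ell}D=\E[a(R+S)h_\ell],\qquad
T:=-\partial_\rho D=\E[a(R+S)h_1h_2].
\end{equation}
Set $a_1(s)=\E\,a(s+S)$ and $a_2(s)=\E\,a(R+s)$. When $a_\ell'(0)\neq0$, define
\[
(P_\ell f)(s)=f(s)-f(0)-f'(0)\,\frac{a_\ell(s)-a_\ell(0)}{a_\ell'(0)} .
\]
Let $M(s,s')$ be the result of applying $P_1$ in $s$ and $P_2$ in $s'$ to $a(s+s')$.

\begin{lemma}\label{lem:score}
Let $D$ be smooth and suppose $\partial_{\theta_1}D=\partial_{\theta_2}D=0$. Then $\E[f(R)h_1]=\E[(P_1f)(R)h_1]$ for smooth $f$, likewise for the second item, and
\[
T=\E[M(R,S)h_1h_2].
\]
Along any sequence in which $R$ and $S$ are uniformly bounded and tend to zero in probability, $M$ converges locally uniformly, with all derivatives, to
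\begin{equation}\label{eq:M0}
M_0(s,s')=a(s+s')-a'(s)a(s')-a(s)a'(s')+a''(0)a(s)a(s').
\end{equation}
Along such a sequence $M(s,s')=O(s^2s'^2)$ uniformly on bounded sets. If also $s,s'\to0$, then $M(s,s')=\{\Lambda/4+o(1)\}s^2s'^2$, where
\[
\Lambda=a''''(0)-2a''(0)a'''(0)+a''(0)^3 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:scores}, $h_1$ is orthogonal to $1$ and to $a_1(R)$, and $h_2$ is orthogonal to $1$ and to $a_2(S)$. The operators $P_\ell$ subtract only multiples of these functions, which proves the identities. Along the sequence, $a_\ell\to a$ locally uniformly with all derivatives. Substituting $a$ for $a_\ell$ gives \eqref{eq:M0}. Finally, $P_\ell f$ vanishes at zero together with its first derivative. The last two claims follow from Taylor's formula in each variable and from $\partial_s^2\partial_{s'}^2M_0(0,0)=\Lambda$.
\end{proof}

\begin{theorem}[Independent items near the model]\label{thm:local}
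Let $\psi_0$ have $\rho=0$ and margins $p^0,q^0$.
\begin{enumerate}
\item[(a)] For a power disparity, every independent table sufficiently near $\pi(\psi_0)$ has fitted correlation exactly zero.
\item[(b)] Let $D$ be smooth, and let $g$ be independent with $r=p^0(1+\varepsilon u_1)$ and $c=q^0(1+\varepsilon u_2)$. Suppose $u_\ell$ is orthogonal at $\psi_0$ to the constants and to the scores for $\theta_\ell$ and $\sigma_\ell$. As $\varepsilon\to0$, the fitted correlation is
\[
\rho(\varepsilon)=\frac{\Lambda}{4}\,
\frac{\E[u_1^2h_1]\,\E[u_2^2h_2]}{\E[h_1^2]\,\E[h_2^2]}\;\varepsilon^4+o(\varepsilon^4),
\]
with all quantities evaluated at $\psi_0$.
\item[(c)] MNEDE has $\Lambda=-2$. On every grid with $K\ge4$, its coefficient in (b) is nonzero for suitable $\psi_0,u_1,u_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde\psi$ be the minimizer in the submodel $\rho=0$.

(a) For $\gamma=0$ we have $T=\E[(R+S)h_1h_2]=0$. For $\gamma\neq0$, \eqref{eq:scores} factorizes as
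\begin{equation}\label{eq:factor}
-\gamma\sigma_1\partial_{\theta_1}D=\E[e^{\gamma R}h_1]\,\E[e^{\gamma S}],\qquad
\gamma T=\E[e^{\gamma R}h_1]\,\E[e^{\gamma S}h_2].
\end{equation}
So $T=0$ at $\tilde\psi$. Thus $\tilde\psi$ is stationary in the full model, and it is the global minimizer by Lemma~\ref{lem:regular}.

(b) By orthogonality the gradient at $\psi_0$ is $O(\varepsilon^2)$, so $\tilde\psi=\psi_0+O(\varepsilon^2)$. At $\tilde\psi$ we then have $R=\varepsilon u_1+O(\varepsilon^2)$ and $S=\varepsilon u_2+O(\varepsilon^2)$. Lemma~\ref{lem:score} gives
\[
T=\tfrac14\Lambda\,\E[u_1^2h_1]\,\E[u_2^2h_2]\,\varepsilon^4+o(\varepsilon^4),
\]
and the other four components of the gradient vanish. The average Hessian on the segment from $\tilde\psi$ to the global minimizer tends to $I$. In $I$, the parameter $\rho$ is orthogonal to $\nu$ and has information $\E[h_1^2]\E[h_2^2]$. The formula follows.

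(c) Here $a'(s)=\exp(2s+1-e^s)=1+s-s^3/2+O(s^4)$, so $\Lambda=-3-0+1=-2$. Choose $\psi_0$ so that the lowest standardized threshold of each item is $1$. Since $K\ge4$, there is a nonzero $u_1$ satisfying the three orthogonality conditions. We have $p_1^0>1/2$ and $\E u_1=0$, so the Cauchy--Schwarz inequality gives $p_1^0u_{1,1}^2\le\sum_{i\ge2}p_i^0u_{1,i}^2$. Also $h_1>-1$ on the first category and $h_1>1$ on the others. Hence $\E[u_1^2h_1]>0$, and the second item is treated in the same way.
\end{proof}

\begin{remark}[Penalized variants]
Part (a) does not survive the Ridge and Lasso penalties on $(\theta_\ell,\log\sigma_\ell)$ that \citet{WKV} add to MHDE. Suppose a penalized fit to a positive independent table is not exact and has $\theta_1\theta_2\ne0$. Then both location derivatives of $D$ are nonzero, because they balance the penalty. If the fit had $\rho=0$, \eqref{eq:factor} would give $T\ne0$, contradicting stationarity. Such a fit therefore has nonzero correlation, even when both latent margins are Gaussian.
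\end{remark}

\subsection{The disparity that preserves independence}

For a positive table, define the local log odds ratios
\[
\omega_{kl}=\log\frac{g_{kl}\,g_{k+1,l+1}}{g_{k+1,l}\,g_{k,l+1}},\qquad 1\le k,l<K .
\]

\begin{theorem}[Reverse Kullback--Leibler fit]\label{thm:rkl}
Let $g$ be positive and let $Q(\psi)=\KL(\pi(\psi)\|g)+\mathrm{pen}(\nu)$. The penalty is either zero, or continuous and nonnegative with compact sublevel sets in the coordinates $(\theta_\ell,\log\sigma_\ell)$.
\begin{enumerate}
\item[(a)] If $g$ is independent, then $Q$ attains its minimum, and $\inf_{|\rho|\ge\eta}Q>\min Q$ for every $\eta\in(0,1)$.
\item[(b)] If all $\omega_{kl}\ge0$ and $g$ is not independent, then $\inf_{\rho\le0}Q>\inf Q$. The same holds with both signs reversed.
\end{enumerate}
In particular, for every positive classical table the fitted correlation has the sign of $\rho_0$.
\end{theorem}

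\begin{proof}
Let $\alpha_k$ and $\beta_l$ be the standardized thresholds of the two items. We apply the chain rule for relative entropy and then sum by parts, as in the theory of concordance orderings \citep{Tchen}. This gives
\begin{equation}\label{eq:chain}
Q(\nu,\rho)=Q(\nu,0)+\KL(\pi\|p\otimes q)
-\sum_{k,l<K}\omega_{kl}\{\Phi_2(\alpha_k,\beta_l;\rho)-\Phi(\alpha_k)\Phi(\beta_l)\}.
\end{equation}
Each expression in braces is strictly increasing in $\rho$ and vanishes at $\rho=0$.

We claim that every minimizing sequence for $Q(\nu,0)$ has a convergent subsequence. With a penalty this is immediate. Without one, pass to a subsequence along which $p\to p^\circ$ and $q\to q^\circ$. Then $p^\circ$ minimizes
\[
H(p)=\sum_ip_i\log p_i-\sum_{i,j}p_iq_j^\circ\log g_{ij}
\]
over the closure of the Gaussian margins. Suppose $(\theta_1,\sigma_1)$ has no limit point in $\mathbb R\times(0,\infty)$. Along a further subsequence, either all the $\alpha_k$ have a common limit or at most one has a finite limit. So $p^\circ$ is supported on one category, on two adjacent categories, or on $\{1,K\}$.

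In each case there are Gaussian margins $p\to p^\circ$ with $p\le p^\circ$ on the support of $p^\circ$. For one category this is automatic. For support $\{i,i+1\}$, fix $\Phi(\alpha_i)=p_i^\circ$ and let $\sigma_1\to0$. For support $\{1,K\}$, fix $\Phi(\alpha_1)=p_1^\circ$ and let $\sigma_1\to\infty$. If $\varepsilon>0$ is the mass of $p$ outside the support, then
\[
H(p)-H(p^\circ)\le\varepsilon\log\varepsilon+O(\varepsilon)<0
\]
for small $\varepsilon$, a contradiction. The second item is symmetric, and the claim follows.

In case (a) the sum in \eqref{eq:chain} vanishes, so the minimum is attained at $\rho=0$. Along any minimizing sequence, $\nu$ stays in a compact set and $\KL(\pi\|p\otimes q)\to0$. This forces $\rho\to0$.

In case (b), \eqref{eq:chain} shows that the infimum over $\rho\le0$ is attained at a point $(\tilde\nu,0)$. At that point
\[
\partial_\rho Q=-\sum_{k,l}\omega_{kl}\,\phi(\alpha_k)\phi(\beta_l)<0,
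\]
so a small positive $\rho$ does strictly better. The case of reversed signs is symmetric.

Finally, the logarithm of the standard bivariate Gaussian density has mixed derivative $\rho_0/(1-\rho_0^2)$. Integrating the resulting strict cross-product inequality over cells shows that every $\omega_{kl}$ of a classical table has the sign of $\rho_0$.
\end{proof}

\begin{theorem}[Characterization]\label{thm:unique}
Under Assumption~\ref{ass:C}, a smooth disparity preserves independence if and only if it is the reverse Kullback--Leibler divergence.
\end{theorem}

Sufficiency is Theorem~\ref{thm:rkl}(a), and necessity is proved in Appendix~\ref{app:unique}. Stationarity at $\rho=0$ leaves only the power family. Theorem~\ref{thm:extreme} then removes $0<\gamma\le1$, and a separate construction removes $\gamma<0$.

\section{Application: survey-weighted estimates}

The results above concern population targets. They transfer to any design under which the normalized Horvitz--Thompson table $\hat p^w$ is consistent. For the reverse Kullback--Leibler fit we remove sampling zeros by using
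\[
\tilde p_{ij}=(1-n^{-1})\hat p^w_{ij}+n^{-1}K^{-2},
\]
where $n$ is the sample size.

\begin{corollary}
Suppose $\hat p^w\to g$ in probability as $n\to\infty$, and let each estimator minimize its criterion up to $o_p(1)$.
\begin{enumerate}
\item[(a)] For the populations and disparities of Theorem~\ref{thm:extreme}, $\Pr(\hat\rho\in J)\to1$.
\item[(b)] Let $g$ be any positive classical table, and fit $\tilde p$ by reverse Kullback--Leibler divergence, with or without a fixed penalty as in Theorem~\ref{thm:rkl}. If $\rho_0=0$, then $\hat\rho\to0$ in probability. Otherwise $\Pr(\hat\rho\rho_0>0)\to1$.
\item[(c)] Suppose $g=\pi(\psi_0)$ and $\sqrt n(\hat p^w-g)$ is asymptotically normal. Then the exact unpenalized reverse Kullback--Leibler minimizer has the same limit law as weighted ML and MHDE.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from the last sentence of Theorem~\ref{thm:extreme}. For (b), note that
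\[
\sup_\pi|\KL(\pi\|\tilde p)-\KL(\pi\|g)|\le\max_{i,j}|\log(\tilde p_{ij}/g_{ij})|=o_p(1),
\]
and apply Theorem~\ref{thm:rkl}. Part (c) follows from Lemma~\ref{lem:regular} and the delta method, since $\tilde p-\hat p^w=O(n^{-1})$.
\end{proof}

\section{Conclusion}

Fixing the thresholds makes the target correlation depend on how well the margins fit. Close to a given model point the effect on independent items is absent for ML and MHDE, and of fourth order for MNEDE. In the worst case it can move the correlation arbitrarily near $\pm1$. On unequally spaced grids the four unpenalized estimators can all agree on the wrong value. A comparison with the free-threshold fit does detect the discrepancy.

The reverse Kullback--Leibler divergence avoids both spurious correlation and sign reversal, at no first-order cost under the model. Since $\log t\le2(\sqrt t-1)$, it also damps overfull cells more strongly than the Hellinger distance. Its drawback is sensitivity to nearly empty cells, because $C(0)=\infty$. Theorem~\ref{thm:extreme}(a) shows that no disparity in our class can preserve independence without this drawback.

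Theorem~\ref{thm:extreme} is a worst-case statement. Its tables have one dominant category per item, the samples needed to see the effect may be very large, and we make no claim about its frequency in practice. We have not determined whether MNEDE can be driven to $\pm1$ when both grids are equally spaced. Nor have we treated generators growing faster than $t\log t$, such as Pearson's $\chi^2$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:extreme}: Nearly perfect spurious correlation}\label{app:extreme}

\subsection{Preliminaries}

The function $d$ is convex and homogeneous of degree one, hence subadditive. So merging cells cannot increase $D$. Convexity, $C(0)<\infty$ and the growth condition give positive constants $c_1',c_2'$ such that, for $0\le u\le1$ and $0<v\le1$,
\begin{align}
d(u,v)&\ge c_1'\max(u,v)\qquad\text{if }u/v\notin[1/2,2],\label{eq:low}\\
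d(u,v)&\le c_2'\,|u-v|\,(1+|\log v|).\label{eq:up}
\end{align}
Also, $d$ is Lipschitz on the cone $1/3\le u/v\le3$, and $d(u,v)=O((u-v)^2)$ near $(1,1)$.

Reversing the category order of one item changes the signs of both $\rho$ and $\rho_0$. After exchanging and reversing items, we may therefore assume that $J=(1-\eta,1)$ and that
\[
\kappa=\frac{\Delta_{1,m}-\Delta_{1,m+1}}{\Delta_{1,m}+\Delta_{1,m+1}}
\]
for some $m$, with $m=1$ in case (b). Divide the rows into $L=\{1,\dots,m\}$, the single row $m+1$, and $U=\{m+2,\dots,K\}$.

The construction has a parameter $\tau\to\infty$. We write $w\preceq e(\zeta)$ if $w\le\exp\{-(\zeta+o(1))\tau^2/2\}$, and $w\succeq e(\zeta)$ for the reverse inequality. A small constant $\delta>0$ is fixed below. A quantity is \emph{negligible} if its absolute value is $\preceq e(\zeta)$ for some $\zeta>1+\delta$. For a standard bivariate Gaussian with fixed correlation $\rho$ and a quadrant $F$, we use the usual tail bound
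\begin{equation}\label{eq:tail}
\Pr(\tau F)\preceq e\Bigl(\min_{(u,v)\in \bar F}\frac{u^2-2\rho uv+v^2}{1-\rho^2}\Bigr).
\end{equation}
It remains valid if the vertex of $\tau F$ is moved by $o(\tau)$.

\subsection{The tables}

Let $q^\circ$ be the Gaussian margin of item 2 with standardized thresholds $-\tau y_k$, where
\[
1-\delta=y_1>y_2>\dots>y_{K-1}=1-2\delta=:y .
\]
The two extreme values determine the others by affinity. Let $c$ be $q^\circ$ with the mass of category 1 moved to category 2. Let $p^*$ be the Gaussian margin of item 1 with standardized thresholds $\tau x_k$, where $x_m=-1$ and $x:=x_{m+1}>0$ is specified next.

\emph{Case (a).} Set $x_{m+2}=y$, so that $x=\kappa-\delta(1+\kappa)$. Take the model table with margins $p^*,q^\circ$ and correlation $\rho_0$. Move the rows in $L$ into row $m+1$ and column 1 into column 2, and call the result $g$. It does not depend on the disparity. Put $\zeta_0=y^2$ and $B=0$.

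\emph{Case (b).} Take $x$ small and $\delta<x$. Equal spacing gives $x_3=1+2x$. Define $\zeta$ by
\[
\gamma\zeta+(1-\gamma)(1+2x)^2=1+\delta ,
\]
so that $\zeta<(1+2x)^2$, and put $z=\exp(-\zeta\tau^2/2)$. Let $r_3=p_3^*$, $r_4=z$ and $r_2=1-r_3-r_4$, and let all other $r_i$ vanish. Let $g=r\otimes c$. Put $\zeta_0=\min(\zeta,y^2)$ and $B=d(zc_K,p_4^*)$. Then $z/p_4^*\to\infty$, and $B\preceq e(\zeta)$ by \eqref{eq:up}. Since $-\partial_vd(u,v)\le\gamma^{-1}(u/v)^\gamma$, we have
\begin{equation}\label{eq:gain}
d(u,v)-d(u,v')\le\gamma^{-1}u^\gamma\,(v')^{1-\gamma}\log(v'/v)\qquad\text{for }v\le v'.
\end{equation}

In both cases we choose the constants so that
\begin{equation}\label{eq:constants}
x^2+y^2>1+\delta,\qquad
\zeta_0>\max\{x^2,\ (1+\delta)/2,\ (1-\eta)^2\},
\end{equation}
and so that $g(U\times\{1,\dots,K-1\})$ is negligible.

In case (b), first take $x$ small, which brings $\zeta$ near $1$, and then take $\delta$ small. The last mass is $\preceq e(x^2+y^2)$ by independence. In case (a) any small $\delta$ works. Indeed, as $\delta\to0$ the exponent in \eqref{eq:tail} for that mass tends to
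\[
\min\Bigl\{v^2+\frac{(u-\rho_0v)^2}{1-\rho_0^2}:\ u\ge\kappa,\ v\le-1\Bigr\}.
\]
This exceeds $1$, because equality would require $v=-1$ and $u=-\rho_0<\kappa$.

Finally, fix $\rho_1\in(y_1,1)$ with $(\rho_1-y_1)^2/(1-\rho_1^2)>\delta$.

\subsection{An upper bound at correlation $\rho_1$}

For a Gaussian margin $q$ of item 2, let $W(q)=\sum_{j<K}d(c_j,q_j)$. Call a sequence of such margins \emph{regular} if its standardized thresholds are $-\tau y_k+o(\tau)$ and, eventually, $c_j/q_j\in[1/2,2]$ for $2\le j<K$.

Let $q$ be regular, and let $\pi^*$ be the model table with margins $p^*,q$ and correlation $\rho_1$. We show that
\begin{equation}\label{eq:upper}
D(g,\pi^*)\le W(q)+B+\text{a negligible term}.
\end{equation}
By \eqref{eq:tail},
\[
\pi^*(L\times\{2,\dots,K\})\preceq e\Bigl(1+\frac{(\rho_1-y_1)^2}{1-\rho_1^2}\Bigr),\qquad
\pi^*(U\times\{1,\dots,K-1\})\preceq e(x^2+y^2),
\]
and both bounds are negligible. Every standardized cell contains a unit square within distance $O(\tau)$ of the origin, so $|\log\pi^*_{ij}|=O(\tau^2)$. By \eqref{eq:up}, a cell thus has negligible cost whenever $g_{ij}-\pi^*_{ij}$ is negligible. We now go through all the cells.

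\begin{itemize}
\item Column 1 is empty under $g$. Its total cost is $C(0)q_1=d(c_1,q_1)$.

\item On $L\times\{2,\dots,K\}$ and on $U\times\{2,\dots,K-1\}$, both tables have negligible mass.

\item In cell $(m+1,j)$ with $2\le j<K$, the two entries differ negligibly from $c_j$ and $q_j$, and $c_j\succeq e(y_j^2)$. By the Lipschitz property, the cost is $d(c_j,q_j)$ plus a negligible term.

\item In cell $(m+1,K)$ both entries tend to $1$. Their difference is at most
\[
|r_{m+1}-p^*_{m+1}|+(1-c_K)+(1-q_K)\preceq e(\zeta_0).
\]
The cost is $\preceq e(2\zeta_0)$, which is negligible by \eqref{eq:constants}.

\item In cell $(i,K)$ with $i\in U$ and $r_i=p_i^*$, the two entries differ negligibly. This covers all of $U$ in case (a), and row 3 in case (b).

\item In case (b), rows $i>4$ are empty under $g$ and have $\pi^*$-mass $\preceq e(4)$. Since $\rho_1>0$ and row 4 lies above the mean, $1-\pi^*_{4K}/p^*_4\le1-q_K\preceq e(y^2)$. By \eqref{eq:gain}, the cost of cell $(4,K)$ exceeds $B$ by an amount $\preceq e(1+\delta+y^2)$.
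\end{itemize}
This proves \eqref{eq:upper}.

\subsection{A lower bound for $\rho\le1-\eta$}

Suppose \eqref{eq:confine} fails along a sequence $\tau\to\infty$. Then there are model tables $\pi$, with margins $p,q$ and correlation $\rho\le1-\eta$, whose disparity is within $\exp(-\tau^3)$ of the global infimum. The margin $q^\circ$ is regular, and $W(q^\circ)\preceq e(y_1^2)$ by \eqref{eq:up}. Applying \eqref{eq:upper} to $q^\circ$ gives
\begin{equation}\label{eq:apriori}
D(g,\pi)-B\preceq e(y_1^2),\qquad\text{and hence}\qquad D(g,\pi)\preceq e(\zeta_0).
\end{equation}
We claim that, along a subsequence,
\begin{equation}\label{eq:lower}
D(g,\pi)-W(q)-B\succeq e(1+\delta).
\end{equation}

Merging the columns $j<K$ and using \eqref{eq:low} and \eqref{eq:apriori}, we obtain $1-q_K\preceq e(\zeta_0)$. So the last standardized threshold of item 2 is at most $-\tau\sqrt{\zeta_0}+o(\tau)$.

Suppose the $m$th standardized threshold of item 1 is $-\tau\xi+o(\tau)$ with $0\le\xi\le1$. Condition on a value of the first standardized variable at most one unit below that threshold. The second then has conditional mean at least $-(1-\eta)\tau-o(\tau)$. By \eqref{eq:constants}, it falls in column $K$ with probability at least $1/2$. Therefore
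\begin{equation}\label{eq:waste}
\pi(L\times\{K\})\succeq e(\xi^2).
\end{equation}

\emph{Case (a).} Here $D(g,\pi)\preceq e(y_1^2)$. The row sets $\{i>m+1\}$ and $\{i>m+2\}$ have $g$-masses $\Phi(-\tau x)$ and $\Phi(-\tau y)$, and $x<y<y_1$. By merging and \eqref{eq:low}, their $\pi$-masses are within a factor $2$ of these values. So the standardized thresholds with indices $m+1$ and $m+2$ are $\tau x_k+o(\tau)$. By affinity the same is true for index $m$, and \eqref{eq:waste} holds with $\xi=1$. Merging the cells within each column $j<K$ gives
\[
D(g,\pi)\ge W(q)+C(0)\,\pi(L\times\{K\}),
\]
which proves \eqref{eq:lower}.

\emph{Case (b).} The same merging gives
\begin{equation}\label{eq:caseb}
D(g,\pi)-W(q)-B\ge C(0)\pi_{1K}+d(zc_K,\pi_{4K})-d(zc_K,p_4^*).
\end{equation}
Since $x^2<\zeta_0$, applying \eqref{eq:low} to the merged rows $U$ shows that the second standardized threshold of item 1 is $\tau x+o(\tau)$. Write the first as $-\tau\xi_\tau$. As $C(0)p_1\le D(g,\pi)\to0$, we may pass to a subsequence with $\xi_\tau\to\xi\in[0,\infty]$. By equal spacing, the third threshold is $\tau(\xi_\tau+2x)+o(\tau)$.

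If $\xi>1$, then $\pi_{4K}=o(p_4^*)$. Because $A$ is nondecreasing, the right side of \eqref{eq:caseb} is at least
\[
(p_4^*-\pi_{4K})\,A(zc_K/p_4^*)\succeq e\bigl(\gamma\zeta+(1-\gamma)(1+2x)^2\bigr)=e(1+\delta).
\]

If $\xi\le1$, the first term on the right of \eqref{eq:caseb} is $\succeq e(\xi^2)$ by \eqref{eq:waste}. The difference of the other two terms is nonnegative when $\pi_{4K}\le p_4^*$. Otherwise, by \eqref{eq:gain}, its negative part is
\[
\preceq e\bigl(\gamma\zeta+(1-\gamma)(\xi+2x)^2\bigr).
\]
This exponent minus $\xi^2$ is a concave function of $\xi$, positive at $0$ and equal to $\delta$ at $1$. It is therefore positive on $[0,1]$, so the first term dominates. This proves \eqref{eq:lower}.

\subsection{Completion of the proof}

From \eqref{eq:apriori} and \eqref{eq:lower} we get $W(q)\preceq e(y_1^2)$. Hence $q_1\preceq e(y_1^2)$. By \eqref{eq:low}, also $c_j/q_j\in[1/2,2]$ for $2\le j<K$, because $y_j<y_1$. Since $K\ge4$, this shows that the two standardized thresholds with indices $K-2$ and $K-1$ are $-\tau y_k+o(\tau)$. By affinity all of them are, so $q$ is regular.

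Now apply \eqref{eq:upper} with this same $q$ and compare with \eqref{eq:lower}. We find $D(g,\pi)-D(g,\pi^*)\succeq e(1+\delta)$. This contradicts the choice of $\pi$ within $\exp(-\tau^3)$ of the infimum. So \eqref{eq:confine} holds for all large $\tau$. In case (a), one $\tau$ serves any finite collection of disparities.

It remains to remove the zeros of $g$. Extend $d$ to $v=0$ by taking limits in $v$. The extension is jointly lower semicontinuous. The left side of \eqref{eq:confine} is then a minimum over a compact set of tables, so it is lower semicontinuous in $g$. The right side is an infimum of continuous functions of $g$, so it is upper semicontinuous. Hence the gap is bounded away from zero near $g$.

The table $g$ is classical with correlation $\rho_0$ (zero in case (b)), with some thresholds infinite. Replacing these by distinct finite values of sufficiently large magnitude gives a positive classical table in that neighborhood. \qed

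\section{Proof of Theorem~\ref{thm:unique}: Characterization}\label{app:unique}

Assume that the smooth disparity $D$ preserves independence.

\subsection{A functional equation}

Fix $s,s'\in\mathbb R$, and give both items the thresholds $-1,\,1,\,1+\delta$, where $\delta\to0$. Let $\psi_0$ be the standard Gaussian with $\rho=0$, let $p^0$ be its margin, and put $w=p_3^0\to0$. Let $g=r\otimes c$, where $r_3=e^sw$, $c_3=e^{s'}w$, and the remaining entries of $r$ and $c$ are proportional to those of $p^0$.

We have $D(g,\pi(\psi_0))=O(w)$. Merge categories 3 and 4 and apply Lemma~\ref{lem:regular} on the resulting fixed grid. This shows that all parameters doing at least as well as $\psi_0$ tend to $\psi_0$. So the minimum over $\rho=0$ is attained at some $\tilde\psi\to\psi_0$. By hypothesis $\tilde\psi$ is a global minimizer, and hence $T$ and both location derivatives vanish there.

At $\tilde\psi$ we have $p_3\sim q_3\sim w$, $R_3\to s$ and $S_3\to s'$. The other $R_i$ and $S_j$ tend to zero. The functions $h_\ell$ are bounded and tend to $1$ on category 3.

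At both $\tilde\psi$ and $\psi_0$, the cells in row 3 or column 3 contribute $w\{C(e^s)+C(e^{s'})+o(1)\}$ to $D$. The other nine cells contribute $O(w^2)$ at $\psi_0$, and therefore $o(w)$ at $\tilde\psi$. It follows that $R_i+S_j=o(\sqrt w)$ for $i,j\ne3$. Both $\sum_{j\ne3}q_je^{S_j}$ and $\sum_{j\ne3}q_j$ equal $1-O(w)$, and the same holds for the first item. Hence
\begin{equation}\label{eq:bulk}
R_i^2=o(w),\qquad S_j^2=o(w)\qquad(i,j\ne3).
\end{equation}
Lemma~\ref{lem:score} now gives $0=T=w^2M_0(s,s')+o(w^2)$. Thus $M_0\equiv0$.

This is a form of the sine addition equation \citep{Aczel}, and we solve it directly. Differentiating \eqref{eq:M0} twice in $s'$ at zero gives
\[
a''(s)=a''(0)\,a'(s)+\{a'''(0)-a''(0)^2\}\,a(s),\qquad a(0)=0,\quad a'(0)=1 .
\]
The function $a$ is nondecreasing on $\mathbb R$. This excludes nonreal characteristic roots, for which $a$ oscillates. It also excludes two nonzero roots of the same sign, distinct or not, for which $a$ tends to zero at one end of the line. So either $D$ is a power disparity, or
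\begin{equation}\label{eq:two}
a(s)=\frac{e^{\gamma s}-e^{\mu s}}{\gamma-\mu}\qquad\text{with }\gamma>0>\mu .
\end{equation}

\subsection{Excluding two nonzero exponents}

Suppose \eqref{eq:two} holds, and use the same tables with $s'=s$. For $\lambda\in\{\gamma,\mu\}$, put
\[
U_\lambda=\E[e^{\lambda R}h_1],\qquad V_\lambda=\E[e^{\lambda S}h_2],\qquad N_\lambda=\E\,e^{\lambda(R+S)} .
\]
The two location equations are $U_\gamma\E e^{\gamma S}=U_\mu\E e^{\mu S}$ and $V_\gamma\E e^{\gamma R}=V_\mu\E e^{\mu R}$. Multiplying them gives $U_\gamma V_\gamma N_\gamma=U_\mu V_\mu N_\mu$. Therefore
\[
(\gamma-\mu)T=U_\gamma V_\gamma-U_\mu V_\mu=U_\gamma V_\gamma\,\frac{N_\mu-N_\gamma}{N_\mu}.
\]
By Lemma~\ref{lem:score} and \eqref{eq:bulk}, both $U_\gamma/w$ and $V_\gamma/w$ tend to
\[
e^{\gamma s}-1-\gamma a(s)=\frac{\gamma e^{\mu s}-\mu e^{\gamma s}}{\gamma-\mu}-1 .
\]
This is positive for $s\ne0$, by strict convexity of the exponential. Since $\E e^{R+S}=1$, \eqref{eq:bulk} also gives
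\[
\frac{N_\gamma-N_\mu}{\gamma-\mu}=\E[a(R+S)-e^{R+S}+1]=2w\{a(s)-e^s+1+o(1)\}.
\]
For very negative $s$ we have $a(s)-e^s+1<0$. Then $T\neq0$ for small $\delta$, a contradiction.

So $D$ is a power disparity, and its exponent satisfies $\gamma\le1$ by Assumption~\ref{ass:C}. Theorem~\ref{thm:extreme} excludes $0<\gamma\le1$.

\subsection{Excluding negative exponents}

Let $\lambda=-\gamma>0$. Minimizing $D$ is equivalent to minimizing
\[
F=\sum_{i,j}\pi_{ij}(\pi_{ij}/g_{ij})^\lambda ,
\]
and for this purpose $g$ need not be normalized.

Give both items the following grid, which depends on integers $n$ and $k$. For $0\le l<n$, the \emph{gap} $(2l,2l+1]$ is a single category of weight $1/n$. The \emph{tooth} $(2l+1,2l+2]$ is divided into $k$ equal categories, each of weight $1$. The two unbounded categories have weight $1$. Let $r$ be the vector of weights and let $g=r\otimes r$. The infimum of $F$ over $\rho=0$ is $F_1^2$, where
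\[
F_1=\inf_{\theta,\sigma}\sum_ip_i(p_i/r_i)^\lambda .
\]

We claim that $F_1\ge c_0:=20^{-1-\lambda}$ for each fixed $k$ and all large $n$. Otherwise there are Gaussian margins with sum below $c_0$ along a sequence $n\to\infty$. Each category of weight $1$ then has mass below $1/20$. By Jensen's inequality the gaps have total mass below $1/20$, and each gap has mass at most $n^{-\lambda/(1+\lambda)}\to0$.

The union of the teeth therefore has mass above $17/20$, while its translate by $1$ has mass below $3/20$. This bounds $\sigma$ from above. Moreover $\theta\in(0,2n)$, so $\theta$ is within distance $1$ of a gap. As the mass of that gap tends to zero, $\sigma\to0$. All categories have width at least $1/k$, so two adjacent categories carry mass tending to $1$. But every category has mass below $1/20$. This contradiction proves the claim.

Now let $Z_1\sim N(n,n^2/z^2)$ and $Z_2=Z_1+1$, where $z>0$ is a constant. The density of $Z_1$ is at most $z/n$. The resulting table has three kinds of occupied cells.
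\begin{itemize}
\item When $Z_1\in(0,2n-1]$, one coordinate lies in a gap and the other in a tooth category. Such cells have $\pi_{ij}\le z/(kn)$ and $g_{ij}=1/n$.
\item The cells reached when $Z_1\in(-1,0]\cup(2n-1,2n]$ have total mass at most $2z/n$, and $\pi_{ij}/g_{ij}\le z$.
\item The two remaining cells are corners. They have total mass at most $2\Phi(-z)$, and $g_{ij}=1$.
\end{itemize}
Consequently
\[
F\le(z/k)^\lambda+2z^{1+\lambda}/n+2\Phi(-z).
\]
Choosing first $z$, then $k$, and then $n$ large makes this smaller than $c_0^2\le F_1^2$. The table is a limit of model tables as $\rho\to1$, and $F$ is continuous. So some $\rho<1$ does strictly better than the infimum over $\rho=0$, and $D$ does not preserve independence. Only $\gamma=0$ remains. \qed

\end{document}
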